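\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}

\title{Black-Box Control of Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of an unknown, possibly unstable linear system whose $N$ coordinates interact along a graph of subexponential growth and whose coefficients change over time. No stabilizing controller is given. When the graph is known, we present a distributed controller whose gain and tolerated drift do not depend on $N$. Its guarantee is stated in terms of the \emph{variation along paths} in space and time. When the graph is unknown, we show that the best gain of a deterministic controller under drift $\varepsilon\le(\log N)^{-2}$ is $\exp\Theta\big(\sqrt{\log N}+\log N/\log(1/\varepsilon)\big)$, and that it is attained in polynomial time. For dense systems the cost of black-box control is known to be exponential in $N$.
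\end{abstract}

\section{INTRODUCTION}
In black-box control a learner steers an unknown linear system along a single trajectory, without being given a stabilizing controller. In general this is expensive: the cost can be exponential in the dimension before enough has been learned \citep{chenhazan}. If the system changes over time, the price may have to be paid repeatedly. Large systems are usually networks, though, in which each coordinate affects few others. A power grid is an example. Loads drift everywhere, and in a large enough grid some line is being switched at almost every moment. A useful guarantee for such a system should not deteriorate when nodes are added. \citet{ygw} gave a stabilizing learner for unknown time-varying systems and left the networked case open.

\subsection{MAIN CONTRIBUTION}
We solve this problem for graphs of subexponential growth, which include lattices of any fixed dimension. The system in force at each step only has to have bounded entries and a bounded optimal quadratic cost. It may be underactuated and uncontrollable, and it may have a number of unstable modes proportional to $N$. The learner knows neither a convex set of stabilizable models nor the size of the disturbances.

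For a known graph, we give a controller in which each input reads only the states within a constant distance. It tolerates a constant drift at all nodes simultaneously, as well as abrupt faults at a constant rate per node. Under drift its gain and its competitive ratio are constant.

For an unknown graph, we determine the logarithm of the optimal gain up to constant factors for all drifts $\varepsilon\le(\log N)^{-2}$. Without drift the gain is $\exp\Theta(\sqrt{\log N})$. We also show that the largest drift compatible with a polynomial gain is $1/\log N$, up to a factor of order $\log\log N$. As far as we know, the upper bounds are new even for time-invariant systems.

\subsection{RELATED WORK}
\citet{chenhazan} identify a controllable system by probes of geometrically growing size, and prove that an exponential cost is unavoidable for dense systems. \citet{cghm} treat fully actuated systems with misspecification. They obtain a gain of $2^{\tilde O(N)}$ and a robustness margin of order $N^{-1/2}$, and ask about underactuated systems and dimension-free margins. \citet{hwq} reduce the cost when there are few unstable modes.

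\citet{ygw} assume that all systems lie in a known polytope of stabilizable models. Their bound is exponential in the total variation in Frobenius norm, with constants that in their analysis are exponential in the number of parameters. \citet{hodoyle} and \citet{yhw} give distributed learners for time-invariant networks, again from a known polytope of suitable models. They allow communication delays, which we do not. Classical decentralized adaptive control restricts the strength or the form of the interconnections \citep{ioannou}. \citet{ijv} and \citet{fms} learn sparse systems efficiently, but start from a stabilizing controller.

\citet{besbes} restart a learner on a schedule tuned to the variation. \citet{oga} in addition widen confidence sets by the variation within a phase, so that a model that was actually in force stays plausible. We use both devices, and the growing probes of \citet{chenhazan}. Probing non-interfering coordinates together goes back to \citet{cpr}, and linear-quadratic design from Markov parameters to \citet{furuta}. The two preparatory lemmas below adapt arguments of \citet{grimm}, \citet{demko} and \citet{shin}.

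\section{SETTING}
There are $n$ state nodes and $m$ input nodes, and $N=n+m$. Starting from $x_0=0$, the system evolves as
\[
x_{t+1}=A_tx_t+B_tu_t+f_t ,
\]
where the disturbances $f_t$ are arbitrary. A nonzero initial state is modelled by $f_0$. The controller chooses $u_t$ from $x_0,\dots,x_t$. We write $z_t=(x_t,u_t)$ and $\Theta_t=[A_t\ B_t]$. All controllers in this paper are deterministic, so it makes no difference whether $\Theta_t$ and $f_t$ are chosen adaptively.

An unmarked norm $\|\cdot\|$ is the maximum norm of a vector, or the largest absolute row sum of a matrix. The Euclidean and spectral norms are written $\|\cdot\|_2$. A controller has \emph{gain} $\gamma$ on a class of sequences $(\Theta_t)$ if $\sup_t\|z_t\|\le\gamma\sup_t\|f_t\|$ for all sequences in the class and all disturbances.

Fix $M,\kappa\ge1$ and a nondecreasing function $g:[0,\infty)\to\{1,2,\dots\}$ with $\log g(r)=o(r)$. We consider undirected graphs on the $N$ nodes in which every ball of radius $r$ has at most $g(r)$ nodes. A subsystem with several states and inputs is represented by a clique. A matrix has \emph{range} $r$ if its entries vanish between nodes at distance more than $r$. The same term applies to block matrices, whose indices are pairs of a time and a node. We call $\Theta=[A\ B]$ \emph{admissible} for the graph if
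\begin{itemize}
\item[(i)] it has range $1$ and entries of modulus at most $M$, and
\item[(ii)] for every $x_0$ there are inputs for which the system $x_{s+1}=Ax_s+Bu_s$ satisfies
$\sum_{s\ge0}(\|x_s\|_2^2+\|u_s\|_2^2)\le\kappa^2\|x_0\|_2^2$.
\end{itemize}
We assume that every $\Theta_t$ is admissible. Its row sums, column sums and spectral norm are then at most $\mu:=Mg(1)$. The controller knows $g$, $M$ and $\kappa$. A \emph{constant} is a positive number that depends only on these, and the same holds for the constants in asymptotic notation. The letter $C$ denotes constants that may differ between statements. In lower bounds we assume $M\ge3$, $\kappa\ge4$ and $g(r)\ge4r+2$.

\subsection{DEFINITION OF VARIATION}
The variation of a state node $i$ at time $t$ is
\[
v_t(i):=\sum_j|\Theta_{t+1}(i,j)-\Theta_t(i,j)| ,
\]
and $v_t(i):=0$ for input nodes. The system has \emph{drift} $\varepsilon$ if $v_t(i)\le\varepsilon$ for all $t$ and $i$.

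For abrupt changes, neither of the two obvious totals is suitable. The global total $\sum_t\max_iv_t(i)$ grows linearly as soon as some node changes abruptly at each step. The total per node, $\max_i\sum_tv_t(i)$, is too weak to control the state.

\begin{theorem}\label{thm:node}
On a known chain with $n$ states and $B_t=I$, every controller has gain at least $2^{n-1}$ on the class of systems with $\max_i\sum_tv_t(i)\le2$.
\end{theorem}

The proof is in Section~\ref{sec:lower}. There the changes travel along with the disturbance, which suggests the following measure. A \emph{path of speed $C$} is a sequence of nodes $\pi=(i_s,\dots,i_t)$, indexed by time, with $\dist(i_\tau,i_{\tau+1})\le C$. Its variation is
\[
V(\pi):=\sum_{\tau=s}^{t-1}v_\tau(i_\tau).
\]

\section{ALGORITHM}
Algorithm~\ref{alg:main} works in periods. In each period it estimates the Markov parameters $G_j:=A^{j-1}B$ from scratch, computes a feedback matrix $K$, and applies it for long enough to undo the growth caused by probing.

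To describe the feedback, let $\ell:=\lceil2\kappa^4\rceil$. Let $\cT$ be the block matrix with blocks $\cT_{s,s'}=G_{s-s'}$ for $1\le s\le\ell$ and $0\le s'<\ell$, where $G_j=0$ for $j\le0$. Writing semicolons for vertical stacking, put
\[
\cO:=[A;\dots;A^\ell],\qquad \cC_j:=\cO G_j=[G_{j+1};\dots;G_{j+\ell}],\qquad S:=I+\cT^\top\cT .
\]
From state $x$, inputs $u=(u_0,\dots,u_{\ell-1})$ produce the states $\cO x+\cT u$. So if $E:=[I\ 0\ \cdots\ 0]$ selects $u_0$, the first optimal input for horizon $\ell$ is $K^*x$, where
\[
K^*:=-ES^{-1}\cT^\top\cO .
\]
Probing cannot determine $K^*$, since $A$ is not observed in directions that the inputs do not reach. However, $K^*G_j=-ES^{-1}\cT^\top\cC_j$ involves only Markov parameters. We therefore look for any bounded $K$ that acts on $G_1,\dots,G_H$ approximately as $K^*$ does.

Let $J:=H+\ell$, and let hats denote matrices built from estimates $\hat G_1,\dots,\hat G_J$. Row $i$ of $K$ is the vector $k$ in a solution $(\varphi,k)$ of the linear program
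\begin{equation}\label{eq:lp}
\|\varphi\|_1\le\Gamma,\quad\|k\|_1\le\Gamma,\quad
\|\varphi\hat S-E_i\|_1\le\alpha,\quad
\|k\hat G_j+\varphi\hat\cT^\top\hat\cC_j\|_1\le\beta\quad(1\le j\le H).
\end{equation}
Here $E_i$ is row $i$ of $E$. If there is no solution, the row is zero, so $\|K\|\le\Gamma$ always holds. When the graph is known we use the \emph{local} program, in which $\varphi$ and $k$ must vanish at distance more than $R_0$ from $i$. The constants $\Gamma,\alpha,\beta,R_0,H$ and the required accuracy $\eta$ of the estimates are fixed in Lemma~\ref{lem:synth}.

\begin{algorithm}[ht]
\caption{Probe and regulate, with restarts}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} A probing routine with $Q$ probes, and an integer $L$. Set $W:=QJ+LH$.
\FOR{$t_0=0,W,2W,\dots$}
\STATE For $c=1,\dots,Q$, apply probe $c$ at time $s_c:=t_0+(c-1)J$, followed by $J-1$ zero inputs.
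\STATE Form the estimates $\hat G_1,\dots,\hat G_J$ and compute $K$ from \eqref{eq:lp}.
\STATE Apply $u_t=Kx_t$ for $LH$ steps.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a known graph the probing routine is Algorithm~\ref{alg:local}. A probe has to dominate the nearby states, but it then disturbs its neighbours, which could start a cascade of ever larger probes. To prevent this, the amplitudes decay exponentially with the distance from a large state. They are cut off only where they are so small that a failed identification does no harm. The constants $\lambda$, $L$ and $R$ are fixed in Section~\ref{sec:period}.

\begin{algorithm}[ht]
\caption{Probing on a known graph}\label{alg:local}
\begin{algorithmic}[1]
\STATE Once, colour the input nodes greedily with $Q:=g(2J)$ colours, so that distinct nodes of equal colour are more than $2J$ apart.
\STATE At time $t_0$, set $a(i):=\max\{2^{-\dist(i,j)}|x_{t_0}(j)|:\dist(i,j)\le R\}$, where $\max\emptyset:=0$.
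\STATE Probe $c$ is $u(i):=\lambda^ca(i)$ at the nodes of colour $c$, and zero elsewhere.
\STATE For $i$ of colour $c$ with $a(i)>0$ and $\dist(i',i)\le j$, set $\hat G_j(i',i):=x_{s_c+j}(i')/(\lambda^ca(i))$. All other entries are zero.
\end{algorithmic}
\end{algorithm}

For an unknown graph the routine is Algorithm~\ref{alg:coded}. Its probes take $P$ different values, so that each conveys about $\log P$ bits on who is connected to whom. Put $\sigma:=g(J)$, $\lambda_0:=(J+1)\mu^J$ and
\[
\nu:=\frac{2J\mu^J}{P},\qquad Q:=\Big\lfloor\frac{4\sigma\log(5\sigma NP)}{\log P}\Big\rfloor+1,\qquad L:=\lceil\log_2(4P\lambda_0^Q)\rceil .
\]
Half of the tolerance $\nu$ is reserved for disturbances and half for variation. Let $\cD$ be the set of vectors in $\mathbb R^N$ with at most $2\sigma$ nonzero entries, all of them multiples of $\nu/(2\sigma)$ of modulus at most $2\mu^J$, and with an entry of modulus at least $\eta/4$ at some input node. These are the estimation errors that the probes have to exclude.

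\begin{algorithm}[ht]
\caption{Probing on an unknown graph}\label{alg:coded}
\begin{algorithmic}[1]
\STATE Set $a:=\|x_{t_0}\|$, $a_c:=P\lambda_0^{c-1}a$ and $\cD_0:=\cD$. If $a=0$, all probes and estimates are zero.
\STATE\label{line:probe} Choose probe $c$ as $u\in a_c\{\frac1P,\frac2P,\dots,1\}^m$ such that, with $\xi_c:=(x_{s_c},u)/a_c$, the set $\cD_c:=\{d\in\cD_{c-1}:|d\cdot\xi_c|\le3\nu\}$ has at most $|\cD_{c-1}|/\sqrt P$ elements.
\STATE\label{line:fit} For each state node $i$ and $j\le J$, find $\theta\in[-\mu^J,\mu^J]^N$ with at most $\sigma$ nonzero entries and $|\theta\cdot\xi_c-x_{s_c+j}(i)/a_c|\le\nu$ for all $c$. If there is none, take $\theta=0$.
\STATE Row $i$ of $\hat G_j$ is the input part of $\theta$, with entries of modulus at most $\eta/3$ set to zero.
\end{algorithmic}
\end{algorithm}

\section{MAIN RESULTS}
Our first result bounds every coordinate in terms of the variation along the paths that lead to it. All proofs are in the next section.

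\begin{theorem}\label{thm:known}
Let the graph be known. There is a constant $C$ such that Algorithm~\ref{alg:main} with the probes of Algorithm~\ref{alg:local} satisfies, for all $t\ge1$ and all nodes $i$,
\[
|z_t(i)|\le C\max_\pi\,2^{\,C\,V(\pi)-(t-s)/C}\,|f_s(i_s)| .
\]
The maximum is over paths $\pi=(i_s,\dots,i_t)$ of speed $C$, with $s<t$, from a state node to $i_t=i$. Each input depends only on the states within constant distance during the current period, and solves one linear program of constant size per period.
\end{theorem}

The exponential dependence on $V(\pi)$ is necessary, since all paths in the proof of Theorem~\ref{thm:node} have variation at most $2(n-1)$.

\begin{corollary}\label{cor:drift}
There are constants $\varepsilon_0$ and $C'$ such that under drift $\varepsilon_0$ the same controller satisfies $\|z_{0:T}\|_p\le C'\|f_{0:T-1}\|_p$ for all $T$ and all $p\in[1,\infty]$, where the norms run over times and nodes. Its cost $\sum_{t\le T}\|z_t\|_2^2$ is within a constant factor of the least cost achievable with advance knowledge of all $\Theta_t$ and $f_t$.
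\end{corollary}

The second result gives the price of not knowing the graph. In its upper bounds the graph may even depend on $t$.

\begin{theorem}\label{thm:unknown}
Let the graph be unknown, let the drift be $\varepsilon$, and let $N$ be larger than a suitable constant.
\begin{itemize}
\item[(a)] If $0\le\varepsilon\le(\log N)^{-2}$, then Algorithm~\ref{alg:main} with the probes of Algorithm~\ref{alg:coded} and a suitable $P$ has a gain $\gamma$ with
\[
\log\gamma=O\Big(\sqrt{\log N}+\frac{\log N}{\log(1/\varepsilon)}\Big),
\]
where the second term is zero for $\varepsilon=0$. For $n=m$, this order is optimal among all controllers, even if $B_t=I$ is known.
\item[(b)] There is a constant $C$ such that for $\varepsilon\le1/(C\log N)$ the algorithm, with constant $P$, has gain at most $N^C$.
\item[(c)] For $n=m$ and $0<\varepsilon\le1$, the gain of every controller satisfies $\log_2\gamma\ge\varepsilon n^{\varepsilon/10}/20-2$.
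\end{itemize}
In (a) and (b) the algorithm uses polynomially many arithmetic operations and linear programs of polynomial size per period.
\end{theorem}

By (c), the gain is superpolynomial once $\varepsilon\ge40\ln\ln n/\ln n$. So the drift allowed in (b) is optimal up to a factor of order $\log\log N$.

\section{ANALYSIS}
We begin with two elementary tools. If $\|X^t\|\le\Lambda\rho^t$ for all $t\ge0$, then expanding the power gives
\begin{equation}\label{eq:pert}
\|(X+Y)^t\|\le\Lambda(\rho+\Lambda\|Y\|)^t .
\end{equation}
Further, for $r>0$ the weighted norm $\|X\|_{(r)}:=\max_i\sum_j|X(i,j)|\,2^{\dist(i,j)/r}$ dominates $\|X\|$, and it is submultiplicative by the triangle inequality for distances.

\subsection{THE REFERENCE FEEDBACK}
In this and the next subsection, $\Theta=[A\ B]$ is a fixed admissible system and $A^*:=A+BK^*$.

\begin{lemma}\label{lem:l2}
$\|(A^*)^t\|_2\le\kappa\,(1-\frac1{2\kappa^2})^{t/2}$ for all $t\ge0$.
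\end{lemma}
\begin{proof}
Let $x^\top\Sigma_jx$ be the minimum of $\sum_{s\le j}\|x_s\|_2^2+\sum_{s<j}\|u_s\|_2^2$ from $x_0=x$. By (ii) we have $I\preceq\Sigma_j\preceq\kappa^2I$, and dynamic programming gives $\Sigma_\ell\succeq I+A^{*\top}\Sigma_{\ell-1}A^*$.

The optimal trajectory for horizon $\ell-1$ has $\ell$ states, so one of them has squared norm at most $\kappa^2\|x\|_2^2/\ell$. Follow the trajectory up to that state and continue with the inputs from (ii). This shows $\Sigma_\ell\preceq\Sigma_{\ell-1}+(\kappa^4/\ell)I\preceq\Sigma_{\ell-1}+I/2$. Hence
\[
A^{*\top}\Sigma_{\ell-1}A^*\preceq\Sigma_{\ell-1}-I/2\preceq\big(1-\tfrac1{2\kappa^2}\big)\Sigma_{\ell-1},
\]
and the claim follows by iteration.
\end{proof}

\begin{lemma}\label{lem:decay}
There are constants $r,\Lambda\ge1$ and $\rho<1$ with $\|S^{-1}\|_{(r)}\le\Lambda$ and $\|(A^*)^t\|\le\Lambda\rho^t$ for all $t\ge0$.
\end{lemma}
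\begin{proof}
Let $\cL$ map $(u_0,\dots,u_{\ell-1},x_1,\dots,x_\ell)$ to $(x_{s+1}-Ax_s-Bu_s)_{0\le s<\ell}$, where $x_0=0$. It has range $1$ and $\|\cL\|_2\le1+\mu$. Given $y=(y_0,\dots,y_{\ell-1})$, take for each $s$ the trajectory that is zero up to time $s$, has $x_{s+1}=y_s$, and continues with the inputs from (ii). The sum of these trajectories is a preimage of $y$ of Euclidean norm at most $\kappa\sum_s\|y_s\|_2\le\kappa\sqrt\ell\,\|y\|_2$. So the nonzero singular values of $\cL$ are at least $1/(\kappa\sqrt\ell)$.

Put $\omega:=1-1/(\kappa^2\ell(1+\mu)^2)$. The matrix $(I-\cL^\top\cL/(1+\mu)^2)^k$ has range $2k$, and it is within $\omega^k$ in spectral norm of the orthogonal projector onto $\ker\cL$. Taking the largest $k$ with $2k<d$, we see that entries of the projector at distance $d\ge1$ have modulus at most $\omega^{d/2-1}$. The same bound is trivial for $d=0$. Since $\ker\cL=\{(u,\cT u)\}$, the input block of the projector is $S^{-1}$. Choose $r$ with $2^{1/r}\sqrt\omega<1$. Then
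\[
\|S^{-1}\|_{(r)}\le\ell\sum_{d\ge0}g(d)\,\omega^{d/2-1}2^{d/r},
\]
which is finite because $g$ is subexponential.

The other factors in $A^*$ have constant range and bounded entries, so $\|A^*\|_{(r)}\le\Lambda_0$ for a constant $\Lambda_0\ge1$. Split each row of $(A^*)^t$ at distance $d_t:=rt\log_2(2\Lambda_0)$. Using Cauchy--Schwarz for the near part and the weighted norm for the far part, we get
\[
\|(A^*)^t\|\le\sqrt{g(d_t)}\,\|(A^*)^t\|_2+2^{-t}.
\]
This decays exponentially by Lemma~\ref{lem:l2}.
\end{proof}

\subsection{FEEDBACK FROM MARKOV PARAMETERS}
A solution of \eqref{eq:lp} can be far from $K^*$. We show that it is stabilizing nevertheless, because the effect of a wrong input is a state on which the feedback is almost right.

\begin{lemma}\label{lem:synth}
There are constants $\Gamma,\alpha,\beta,R_0,H$ and $\eta\le1$ with the following property. Suppose that for $j\le J$ the matrix $\hat G_j$ has range $j$ and differs from $G_j$ by at most $\eta$ in each entry. Then all local programs \eqref{eq:lp} are feasible. Moreover, any $K$ assembled from solutions, local or not, satisfies
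\[
\|(A'_H+B'_HK)\cdots(A'_1+B'_1K)\|\le\tfrac12\qquad\text{whenever }\|[A'_s\ B'_s]-\Theta\|\le\eta\text{ for all }s.
\]
\end{lemma}
\begin{proof}
Let the constant $\Lambda_1\ge1$ bound $\|S\|$ and $\|\cT^\top\cO\|$, and put $\Gamma:=\Lambda\Lambda_1$. Choose $\alpha$ with $\rho_1:=\rho+2\alpha\mu\Lambda\Gamma<1$, and then $H$ with
\begin{equation}\label{eq:H}
\Lambda\rho_1^H+2H\Lambda^2\mu\Gamma\Lambda_1\rho_1^{H-1}\le\tfrac18 .
\end{equation}
The constant $\beta$ is chosen below, independently of $\eta$. The row and column sums of $\hat G_j-G_j$ are at most $g(J)\eta$. So for $\|\varphi\|_1,\|k\|_1\le\Gamma$, removing the hats changes each residual in \eqref{eq:lp} by at most a constant times $\eta$. We take $\eta$ so small that this is at most $\min(\alpha,\beta)/2$.

\emph{Feasibility.} Choose an integer $R'$ with $\Gamma2^{-R'/r}\le\alpha/2$. Let $\varphi$ be $E_iS^{-1}$ truncated to distance $R'$ from $i$, and let $k:=-\varphi\cT^\top\cO$. Both have $1$-norm at most $\Gamma$ and vanish beyond distance $R_0:=R'+2\ell$. By Lemma~\ref{lem:decay} the truncation error is at most $\Lambda2^{-R'/r}$, so the residuals without hats are at most $\alpha/2$ and $0$. Hence $(\varphi,k)$ solves the local program.

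\emph{Stability.} Stack arbitrary solutions into matrices $\Phi$ and $K$. Put
\[
K^\circ:=-\Phi\cT^\top\cO,\qquad A^\circ:=A+BK^\circ,\qquad\Delta:=K-K^\circ .
\]
Then $\|\Delta\|\le2\Gamma\Lambda_1$, and the constraints give $\|\Phi S-E\|\le2\alpha$ and $\|\Delta G_j\|\le2\beta$ for $j\le H$. The matrix $K^\circ-K^*=-(\Phi S-E)S^{-1}\cT^\top\cO$ has norm at most $2\alpha\Gamma$. So $\|(A^\circ)^t\|\le\Lambda\rho_1^t$ by \eqref{eq:pert}.

Expand $(A+BK)^H=(A^\circ+B\Delta)^H$ into $2^H$ products. By \eqref{eq:H}, those with at most one factor $B\Delta$ have total norm at most $1/8$. Each of the others contains a factor $\Delta(A^\circ)^jB$ with $0\le j\le H-2$, and
\[
\Delta(A^\circ)^jB=\Delta G_{j+1}+\sum_{i=1}^j\Delta G_i\,K^\circ(A^\circ)^{j-i}B .
\]
Their total norm is therefore at most $\beta$ times a constant that does not depend on $\beta$ or $\eta$. Choose $\beta$ so that this is at most $1/8$. Then $\|(A+BK)^H\|\le1/4$. As $\|K\|\le\Gamma$, replacing the $H$ factors by their perturbed versions changes the product by at most $1/4$ when $\eta$ is small enough.
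\end{proof}

\subsection{ONE PERIOD ON A KNOWN GRAPH}\label{sec:period}
Put
\[
C_0:=2QJ\mu^{QJ}2^{(Q+1)J},\quad\lambda:=\frac{2C_0}{\eta},\quad\delta:=\frac{\eta}{2J\mu^J},\quad L:=\lceil\log_2(4C_0\lambda^Q)\rceil .
\]
The local program of node $i$ uses only entries of the $\hat G_j$ within distance $R_1:=R_0+2J$ of $i$. During the feedback phase, signals travel a distance of at most $R_2:=LH(R_0+1)$. Let $R_3:=R_1+R_2+(Q+1)J$. None of these constants depends on $R$.

Fix a period starting at $t_0$ and a node $i_0$, and let $U$ be the ball of radius $R_3$ around $i_0$. The period is \emph{quiet} for $i_0$ if $\sum_{t=t_0}^{t_0+W-1}v_t(j)\le\delta$ for all $j\in U$. Let $X$ be the largest $|x_{t_0}(j)|$ within distance $R+R_3$ of $i_0$. Let $F_t$ be the largest $|f_s(j)|$ with $j\in U$ and $t_0\le s<t$, and let $F:=F_{t_0+W}$.

\begin{lemma}\label{lem:period}
There are constants $R$ and $C_1\ge1$ such that $|z_t(i_0)|\le C_1\max(X,F_t)$ for $t_0\le t<t_0+W$. If $i_0$ is a state node, then
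\[
|x_{t_0+W}(i_0)|\le\begin{cases}\max(X/2,\,C_1F)&\text{if the period is quiet for }i_0,\\ C_1\max(X,F)&\text{in any case.}\end{cases}
\]
\end{lemma}
\begin{proof}
Define $a(j)$ as in Algorithm~\ref{alg:local} for all nodes $j$, and let $\bar a:=\max_{j\in U}a(j)\le X$. On $U$, the initial states are bounded by $\bar a$ and the probes by $\lambda^Q\bar a$. Whatever the estimates are, $K$ has range $R_0$ and norm at most $\Gamma$. So there is a constant $C_2\ge1$, independent of $R$, with
\begin{equation}\label{eq:crude}
|z_t(i_0)|\le C_2(\bar a+F_t),\qquad|x_{t_0+W}(i_0)|\le C_2(\bar a+F).
\end{equation}
This proves the two bounds that do not assume quietness. For a quiet period it suffices to show $|x_{t_0+W}(i_0)|\le X/4+CF$. Choose $R$ with $C_22^{4R_3-R}\le1/4$. If $\bar a\le2^{4R_3-R}X$ or $\bar a\le2^{2R_3}F$, the bound follows from \eqref{eq:crude}. So assume that neither holds.

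\emph{The amplitudes vary slowly on $U$.} Call a node that attains the maximum defining $a(j)$ a witness of $j$. A node with $a(j)=\bar a$ has a witness at distance less than $R-4R_3$. This witness is within distance $R$ of all of $U$, so every $j\in U$ has
\[
a(j)\ge2^{-2R_3}\bar a>\max\big(F,\,2^{2R_3-R}X\big).
\]
Hence every $j\in U$ has a witness at distance less than $R-2R_3$, which is again within distance $R$ of all of $U$. It follows that
\begin{equation}\label{eq:smooth}
F<a(j)\le2^{\dist(i,j)}a(i)\qquad\text{for all }i,j\in U .
\end{equation}

\emph{The estimates near $i_0$ are accurate.} Let $G_j$ be the Markov parameters of $\Theta_{t_0}$. Take an input node $i$ of colour $c$ within distance $R_1+R_2$ of $i_0$, and a state node $i'$ with $\dist(i',i)\le j\le J$. By linearity, $x_{s_c+j}(i')$ is the sum of the contributions of probe $c$ and of at most $2QJ$ other vectors: the state $x_{t_0}$, the disturbances and the earlier probes.

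Only the entries of these other vectors within distance $(Q+1)J$ of $i$ matter. They lie in $U$, and by \eqref{eq:smooth} they are at most $\lambda^{c-1}2^{(Q+1)J}a(i)$ in modulus. Together they contribute at most $C_0\lambda^{c-1}a(i)$.

The other nodes of colour $c$ are more than $2J-j\ge j$ away from $i'$ and contribute nothing. Node $i$ contributes $\lambda^ca(i)$ times entry $(i',i)$ of $A_{s_c+j-1}\cdots A_{s_c+1}B_{s_c}$. This entry involves only rows in $U$, so by quietness it is within $J\mu^J\delta$ of $G_j(i',i)$. Altogether,
\[
|\hat G_j(i',i)-G_j(i',i)|\le C_0/\lambda+J\mu^J\delta=\eta .
\]

\emph{Contraction.} At time $t_1:=t_0+QJ$, summing the contributions in the same way bounds the states within distance $R_2$ of $i_0$ by $C_0\lambda^Q\bar a$. We now modify the data far from $i_0$.
\begin{itemize}
\item Replace the columns of $\hat G_j$ beyond distance $R_1+R_2$ by those of $G_j$. The programs of the inputs within distance $R_2$ do not change. They are feasible by Lemma~\ref{lem:synth}, and we keep their rows of $K$. For the other rows, take solutions of the modified local programs.
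\item For $t\ge t_1$, replace the rows of $\Theta_t$ outside $U$ by those of $\Theta_{t_0}$.
\item Set $x_{t_1}$ and the later disturbances to zero beyond distance $R_2$.
\end{itemize}
Each closed-loop step has range $R_0+1$, so none of this changes $x_{t_0+W}(i_0)$. Since $\delta\le\eta$, Lemma~\ref{lem:synth} applies to each block of $H$ steps of the modified system. Hence $|x_{t_0+W}(i_0)|\le2^{-L}C_0\lambda^Q\bar a+CF\le X/4+CF$.
\end{proof}

\subsection{PROOF OF THEOREM \ref{thm:known}}
Number the periods from $0$. Let $t$ lie in period $p$, and assume $z_t(i)\ne0$. Lemma~\ref{lem:period} bounds $|z_t(i)|$ in terms of a single disturbance or a single state $x_{pW}(j_p)$. In the second case, apply the lemma to that state and period $p-1$, and continue in this way. Since $x_0=0$, the process ends at a disturbance $f_s(j)$ with $s<t$, in some period $p'\le p$. We obtain nodes $j_{p'+1},\dots,j_p,i$, with consecutive ones at most $R+R_3$ apart and the first within $R_3$ of $j$, such that
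\[
|z_t(i)|\le C_1^2\,|f_s(j)|\prod_{p'<q<p}\gamma_q .
\]
Here $\gamma_q=1/2$ if period $q$ is quiet for $j_{q+1}$, and $\gamma_q=C_1$ otherwise.

Define a path $\pi$ as follows. It starts at $j$ at time $s$ and stays there for the rest of period $p'$. Throughout each period $q$ with $p'<q<p$, it stays at a node within distance $R_3$ of $j_{q+1}$ whose variation in that period is largest. In period $p$ it stays at $i$. If $p'=p$, it instead stays at $j$ until time $t-1$ and then moves to $i$.

This path has speed $R+3R_3$. Each period $q$ that is not quiet adds more than $\delta$ to $V(\pi)$, and the product has at least $(t-s)/W-2$ factors. Therefore
\[
|z_t(i)|\le4C_1^2\,(2C_1)^{V(\pi)/\delta}\,2^{-(t-s)/W}|f_s(j)| ,
\]
which has the claimed form. Finally, an input node needs only the states within distance $R+R_1$ to compute its probe and its program. \qed

\begin{proof}[Proof of Corollary~\ref{cor:drift}]
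Let $C$ be the constant of Theorem~\ref{thm:known} and $\varepsilon_0:=1/(2C^2)$. Then $|z_t(i)|\le C2^{-(t-s)/(2C)}|f_s(j)|$ for some $s<t$ and some $j$ with $\dist(i,j)\le C(t-s)$. This settles $p=\infty$. For finite $p$ it gives
\[
\|z_{0:T}\|_p^p\le C^p\,\|f_{0:T-1}\|_p^p\sum_{\tau\ge1}g(C\tau)2^{-\tau/(2C)},
\]
and the series converges. Any other trajectory $z'$ with the same systems and disturbances has $f_t=x'_{t+1}-\Theta_tz'_t$. So $\|f_{0:T-1}\|_2\le(1+\mu)\|z'_{0:T}\|_2$, and the ratio of the costs is at most $(C'(1+\mu))^2$.
\end{proof}

\subsection{ONE PERIOD ON AN UNKNOWN GRAPH}
\begin{lemma}\label{lem:coded}
There are constants $P_0$ and $C$ such that for all integers $P\ge P_0$, Algorithm~\ref{alg:coded} can be carried out with work polynomial in $N$ and $P$, and
\[
W\le C(\log P+\log N/\log P).
\]
If $\varepsilon W\le1/P$, then Algorithm~\ref{alg:main} with these probes has gain at most $2^{CW}$.
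\end{lemma}
\begin{proof}
The bound on $W$ follows from the definitions of $Q$ and $L$.

\emph{Choice of the probes.} Draw $u/a_c$ uniformly from $\{\frac1P,\dots,1\}^m$ and fix $d\in\cD$. Condition on all coordinates of $u$ except one at which $|d(i)|\ge\eta/4$. The event $|d\cdot\xi_c|\le3\nu$ then confines $u(i)/a_c$ to an interval of length at most $24\nu/\eta$. This interval contains at most $48J\mu^J/\eta+1\le\sqrt P$ of the $P$ values, if $P_0$ is large enough. So $\mathbb E|\cD_c|\le|\cD_{c-1}|/\sqrt P$.

We find a probe as in line~\ref{line:probe} by fixing one coordinate at a time without increasing the conditional expectation. Each $d$ involves at most $2\sigma$ coordinates and $|\cD|\le(5\sigma NP)^{2\sigma}$, so the expectations can be computed by enumeration. By the choice of $Q$, the set $\cD_Q$ is empty. Line~\ref{line:fit} takes one linear program for each of at most $N^\sigma$ supports.

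\emph{A crude bound.} Let $F$ be the largest $\|f_t\|$ in the period. Since $\|K\|\le\Gamma$ and $a_c\le2^Wa$, all signals in the period, as well as $x_{t_0+W}$, have norm at most $2^{C_3W}\max(a,F)$ for a constant $C_3$. We claim that, after enlarging $C_3$,
\begin{equation}\label{eq:rec}
\|x_{t_0+W}\|\le\max(a/2,\,2^{C_3W}F).
\end{equation}
This is clear if $F\ge a$, so let $F<a$.

\emph{Accuracy.} If $\|z_{s_c}\|\le a_c$, then $\|x_{s_c+J}\|\le\mu^Ja_c+J\mu^Ja\le a_{c+1}$. By induction, $\|\xi_c\|\le1$ for all $c$, and $\|x_{t_0+QJ}\|\le P\lambda_0^Qa$. Write $\Theta_{t_0}=[A\ B]$. Throughout the period $\|\Theta_t-\Theta_{t_0}\|\le\varepsilon W\le1/P$, so for $j\le J$,
\[
\big\|x_{s_c+j}/a_c-[A^j\ \,G_j]\,\xi_c\big\|\le J\mu^J/P+J\mu^JF/a_c\le\nu .
\]
Hence row $i$ of $[A^j\ \,G_j]$ is a valid choice in line~\ref{line:fit}. Its difference $d'$ from the chosen $\theta$ has at most $2\sigma$ nonzero entries, and $|d'\cdot\xi_c|\le2\nu$ for all $c$.

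Round $d'$ towards zero to multiples of $\nu/(2\sigma)$. The result $d$ satisfies $|d\cdot\xi_c|\le3\nu$ for all $c$, so $d\notin\cD$ because $\cD_Q$ is empty. We may assume $\nu\le\eta/12$, and then the input entries of $d'$ have modulus at most $\eta/3$. After thresholding, the support of $\hat G_j$ lies in that of $G_j$, and all entries are accurate to within $2\eta/3$.

\emph{Contraction.} As $1/P\le\eta$, Lemma~\ref{lem:synth} applies with the graph of $\Theta_{t_0}$. It gives $\|x_{t_0+W}\|\le2^{-L}P\lambda_0^Qa+CF\le a/4+CF$, which proves \eqref{eq:rec}. By induction, the state at the start of every period has norm at most $2^{C_3W}\sup_t\|f_t\|$. The crude bound then shows that the gain is at most $2^{2C_3W}$.
\end{proof}

\subsection{LOWER BOUNDS}\label{sec:lower}
In both constructions $B_t=I$, and $A_t$ has at most one nonzero entry in each row and column, of modulus at most $3$. The input $u=-A_tx$ shows (ii) with $\kappa=4$. The graph is a union of chains with an input attached to each state, so its balls have at most $4r+2$ nodes.

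\begin{proof}[Proof of Theorem~\ref{thm:node}]
Let $A_t(l+1,l)$ be $0$ for $t<l$ and $2b_l$ for $t\ge l$, where $b_l=\pm1$. The only disturbance is $f_0(1)=\pm1$, with the sign chosen so that $|x_1(1)|\ge1$. We have $x_{l+1}(l+1)=2b_lx_l(l)+u_l(l+1)$, and neither $x_l$ nor $u_l$ depends on $b_l,b_{l+1},\dots$. So we can choose the signs one after another with $|x_{l+1}(l+1)|\ge2|x_l(l)|$.
\end{proof}

For an unknown graph, we use disturbances and drift to round the signals that the controller sends ahead of a growing wave. It then cannot tell most nodes apart when the wave arrives.

\begin{lemma}\label{lem:lower}
Let $n=m$ and $0\le\varepsilon\le1$. Suppose a controller has gain $\gamma\ge1$ on unknown graphs with drift $\varepsilon$ and $B_t=I$. Put $D:=\lfloor\log_2\gamma\rfloor+2$ and $b:=\min(2\gamma+2,\,20D/\varepsilon)$, where $1/0:=\infty$. Then
\[
n\le2D^2\,b^{\,2\min(D,\,4/\varepsilon)} .
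\]
\end{lemma}
\begin{proof}
Form $D$ layers of $n_0:=\lfloor n/D\rfloor$ state nodes each, and leave the other state nodes without links. Each node $i$ of layer $l<D$ feeds node $\psi_l(i)$ of layer $l+1$, where the bijection $\psi_l$ is chosen below. The nominal weight of this link at time $\tau$ is
\[
w_l(\tau):=\max\big(0,\,2-(l-\tau)\varepsilon/2\big)\ \text{ for }\tau<l,\qquad w_l(\tau):=2\ \text{ for }\tau\ge l .
\]
For $\tau\ge l$ the link has its nominal weight and no disturbance. For $\tau<l$ it has weight $(1+\zeta)w_l(\tau)$ with $0\le\zeta\le\varepsilon/8$, and its target receives a disturbance of modulus at most $1$. We choose these so that
\begin{equation}\label{eq:quant}
x_{\tau+1}(\psi_l(i))=w_l(\tau)\,q(x_\tau(i))+u_\tau(\psi_l(i)),
\end{equation}
where $q$ is one of the following two rounding functions.
\begin{itemize}
\item The first rounds to a nearest integer, using only the disturbance. It takes at most $2\gamma+2$ values on $[-\gamma,\gamma]$.
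\item The second, for $\varepsilon>0$, maps $[-\frac12,\frac12]$ to $0$ using the disturbance. It rounds any larger modulus up to the form $\frac12(1+\varepsilon/8)^k$ using $\zeta$. As $\ln(1+\varepsilon/8)\ge\varepsilon/9$, it takes at most $3+18\ln(2\gamma)/\varepsilon\le20D/\varepsilon$ values on $[-\gamma,\gamma]$.
\end{itemize}
Use the one with at most $b$ values. The drift is at most $\varepsilon/2+\varepsilon/4$, and all disturbances are bounded by $1$. So all states stay in $[-\gamma,\gamma]$, whichever bijections are chosen.

The \emph{signature} of a node $i$ in layer $l$ is the list of values $q(x_\tau(i))$ at the times $\tau<l$ with $w_l(\tau)>0$. Each layer has at most $\bar b:=b^{\min(D,4/\varepsilon)}$ signatures. By \eqref{eq:quant}, permuting the values of $\psi_l$ among nodes of equal signature leaves $x_0,\dots,x_l$ unchanged, and hence also $u_0,\dots,u_l$.

Call two nodes $i,i'$ of layer $l$ a \emph{split pair} if they have the same signature and $|x_l(i)-x_l(i')|\ge2^l$. Start with arbitrary bijections. All nodes of layer $1$ have the same signature, as $x_0=0$. Choosing $f_0=\pm1$ on this layer, we create $\lfloor n_0/2\rfloor$ disjoint split pairs.

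Suppose layer $l<D$ has $p_l$ disjoint split pairs. Consider a set $Z$ of all nodes of layer $l$ with a given signature, and suppose it contains $p$ of these pairs. The signatures in layer $l+1$ are determined by $x_0,\dots,x_l$. So $\psi_l(Z)$ contains at least $(|Z|-\bar b)/2\ge p-\bar b/2$ disjoint pairs $\{j,j'\}$ of equal signature. Permute $\psi_l$ within $Z$ so that as many split pairs as possible are mapped onto such pairs. If $\{i,i'\}$ is mapped onto $\{j,j'\}$, then
\[
x_{l+1}(j)-x_{l+1}(j')=\pm2\big(x_l(i)-x_l(i')\big)+u_l(j)-u_l(j').
\]
The sign is ours to choose, and one choice makes $\{j,j'\}$ split. Summing over the signatures gives $p_{l+1}\ge p_l-\bar b^2/2$.

If $n_0>D\bar b^2$, then layer $D$ contains a split pair. This is impossible, since $2^D>2\gamma$. Hence $n<D(n_0+1)\le2D^2\bar b^2$.
\end{proof}

\subsection{PROOF OF THEOREM \ref{thm:unknown}}
By Lemma~\ref{lem:coded}, there is a constant $C_4$ with $W\le C_4\log N$ for $P_0\le P\le N$. Taking $P=P_0$ gives (b). For the upper bound in (a), take
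\[
P:=\big\lfloor\min\big(e^{\sqrt{\log N}},\ \varepsilon^{-1/2}/C_4\big)\big\rfloor ,
\]
which lies between $P_0$ and $N$ when $N$ is large. Then $\varepsilon W\le C_4\sqrt\varepsilon\le1/P$, and $\log P$ has the order of $\min(\sqrt{\log N},\log(1/\varepsilon))$. Lemma~\ref{lem:coded} yields the claimed gain.

For the lower bounds we use Lemma~\ref{lem:lower}, noting that $\log_2\gamma\ge D-2$. From $b\le2^{D+1}$ we get $n\le2D^22^{2D(D+1)}$, so $D=\Omega(\sqrt{\log n})$. Now let $0<\varepsilon\le(\log N)^{-2}$. If $D\ge\log n$, the lower bound in (a) holds. Otherwise $20D/\varepsilon\le\varepsilon^{-2}$ for large $n$, and
\[
n\le(20D/\varepsilon)^{4D}\le\varepsilon^{-8D}.
\]
So $D\ge\log n/(8\log(1/\varepsilon))$, which completes (a). Finally, for $0<\varepsilon\le1$ we have $n\le2D^2(20D/\varepsilon)^{8/\varepsilon}\le(20D/\varepsilon)^{10/\varepsilon}$, which is (c). \qed

\section{DISCUSSION AND EXTENSIONS}
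Path variation allows abrupt changes to occur at all times, provided that they do not line up. This covers random faults.

\begin{theorem}
There is a constant $q_0$ with the following property. Let each pair $(t,i)$ be faulty independently with probability at most $q_0$. Let the admissible systems and the disturbances depend on the faults in any way, subject to $\|f_t\|\le1$ and to $v_t(i)\le\varepsilon_0$ at pairs that are not faulty. Then the controller and the constant $C$ of Theorem~\ref{thm:known} satisfy $\mathbb E\,z_t(i)^2\le2C^2$ for all $t$ and $i$.
\end{theorem}
\begin{proof}
Put $\vartheta:=1/(4\mu C^2)$. Among the paths of speed $C$ that end at $(t,i)$, let $Y\ge0$ be the largest excess of the number of faulty pairs $(\tau,i_\tau)$, $s\le\tau<t$, over $\vartheta(t-s)$. A fault has variation at most $2\mu$, so $V(\pi)\le(t-s)/C^2+2\mu Y$. Hence $|z_t(i)|\le C2^{2\mu CY}$.

There are at most $g(C)^k$ such paths with $k$ steps, and each has $2^k$ subsets of steps. If $2g(C)q_0^\vartheta\le1/2$, then for $y\ge0$,
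\[
\mathbb P(Y>y)\le\sum_{k\ge1}(2g(C))^kq_0^{\vartheta k+y}\le q_0^y .
\]
If also $q_0\le2^{-8\mu C}$, integrating this tail gives $\mathbb E\,2^{4\mu CY}\le2$.
\end{proof}

Corollary~\ref{cor:drift} also yields robustness to misspecification. Suppose $f=f^\circ+e$, where $\|e_{0:t}\|_2\le h\|z_{0:t}\|_2$ for all $t$. If $h\le1/(2C')$, the corollary gives $\|z_{0:T}\|_2\le2C'\|f^\circ_{0:T-1}\|_2$. So on known graphs an efficient controller has the dimension-free margin that \citet{cghm} ask for, also for underactuated systems.

Our controller reads the states in a constant radius at every step, so its information travels faster than signals in the plant. Some such advantage is needed for a constant gain. Suppose that, in the chain of Theorem~\ref{thm:node}, the $l$-th input learns of the first disturbance no earlier than time $l$. A controller with finite gain keeps this input at zero until then. So $x_\tau(l)=0$ for $\tau<l$, and all signs $b_l$ can be in force from the start without being revealed. The gain is then at least $2^{n-1}$ even without any variation.

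The growth condition cannot be replaced by a bound on the degree if the gain in the maximum norm is to stay bounded.

\textbf{Example.} Take a complete binary tree of depth $d$, let $B=0$, and let $A(i,j)=2/3$ when $j$ is a child of $i$. Then $\|A\|_2^2=8/9$, so (ii) holds with $\kappa=3$. A unit disturbance at all leaves produces the value $(4/3)^d$ at the root. The gain is therefore at least a fixed power of $N$, even when the system is known.

Several questions remain. Our constants, including the exponent of the running time in Theorem~\ref{thm:unknown}, are very large, and we have not tried to optimize them. An exponential dependence on the size of a neighbourhood is unavoidable, since a dense system is a network with $g\equiv N$ \citep{chenhazan}. The lower bounds are proved for deterministic controllers only. Lastly, a factor of order $\log\log N$ separates the drifts in parts (b) and (c) of Theorem~\ref{thm:unknown}.

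\end{document}
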